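# The Optimal Length of a Single Time Series for Learning Dynamic Bayesian Networks

Claude

*Autonomous unpublished manuscript*

**Abstract**

Page and Ong proved that Boolean dynamic Bayesian networks (DBNs) with $n$ variables and at most $k$ parents per variable are learnable from two-slice time series, but that a single series may need about $2^{n/3}$ slices. This paper determines the length that a single series needs. For $k\ge3$ it is $2^n-\Theta(2^{n-k})$. For $k=2$ it is $2^{n-\Theta(\log^{**}n)}$, where $\log^{**}$ counts iterations of $\log^*$. Three parents are therefore necessary and sufficient to force a learner to observe a constant fraction of the state space. For stochastic networks the required length is $2^n$ up to a polynomial factor.

**Keywords:** dynamic Bayesian networks, Boolean networks, sample complexity, time series data, shift registers

## 1 Introduction

A DBN describes how the expression levels of $n$ genes at one time determine their levels at the next. To fit one, an experimenter can restart the system many times or follow a single run. Restarts are efficient. Akutsu, Miyano and Kuhara (1999) showed that $O(\log n)$ random transitions identify a network with boundedly many parents per gene, and Page and Ong (2004) proved PAC-learnability from two-slice series under any distribution of initial states.

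Page and Ong separated the two designs by proving that a single run can be exponentially uninformative. They built two networks, with two parents per variable, that agree for about $2^{n/3}$ steps and then diverge. A deterministic run repeats a state within $2^n$ steps, so the required length lies between these two exponentials.

The closest other work concerns long orbits. Just and Enciso (2008) constructed monotone two-parent networks with period $c^n$ for every $c<2$. Aracena et al. (2025) realize period $2^n-1$ with two parents, as a linear feedback shift register does. A long period does not by itself prevent prediction, however. In an affine network the monomials of degree at most $k$ evolve linearly, so $O(n^k)$ slices determine the future. A hard instance needs an event on a few variables whose *first* occurrence is late. Attaching a small binary counter to a shift register delays such an event to time $2^{n-O(\log n)}$. That is the best bound we can readily extract from earlier constructions, and it is a vanishing fraction of the state space.

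The present paper proves matching upper and lower bounds, which yield three conclusions.

First, with $k\ge3$ parents the required length is $2^n-\Theta(2^{n-k})$ (Theorem 3.1). Three parents can force the learner to see a quarter of all states. Ten parents can force it to see more than 99 percent.

Second, with two parents the required length is $2^{n-\Theta(\log^{**}n)}$ (Theorems 3.2 and 3.6). A vanishing fraction of the states always suffices, but the fraction vanishes extremely slowly.

Third, allowing arbitrary conditional probability tables raises the required length by at most a polynomial factor (Theorem 3.9).

The paper ends with the limits of these worst-case conclusions.

## 2 Definitions and Terminology

**Definition 2.1.** A deterministic *$k$-parent DBN* is a map $F=(f_1,\dots,f_n):\{0,1\}^n\to\{0,1\}^n$ in which each $f_i$ depends on at most $k$ variables. It *generates* the series $x(1),\dots,x(r)$ if $x(t+1)=F(x(t))$ for all $t<r$. In a *stochastic* $k$-parent DBN, the variables of the next slice are independent given the current slice, and the distribution of each depends on at most $k$ variables.

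Networks are deterministic until Section 3.4.

**Definition 2.2.** A series $x(1),\dots,x(r)$ is *ambiguous* if it is generated by two $k$-parent DBNs $F$ and $G$ with $F(x(r))\ne G(x(r))$. The greatest length of an ambiguous series on $n$ variables is $L_k(n)$.

The slices of an ambiguous series are distinct. Indeed, a repetition would make $x(r)$ equal to an earlier slice, and $F$ and $G$ agree on all earlier slices.

In the model of Page and Ong (2004, Definition 3.3), the learner receives a series of any length $r$ at or above some threshold, from any target and any starting point. With probability $1-\delta$ it must output a model that predicts slice $r+1$ with probability $1-\epsilon$. Whenever $(1-\epsilon)(1-\delta)>1/2$, **the least possible threshold is exactly $L_k(n)+1$**:

- If $r>L_k(n)$, every $k$-parent network consistent with the data predicts correctly. For fixed $k$, one can be found in time polynomial in $n$ and $r$.
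- If $r\le L_k(n)$, there is an ambiguous series of length $r$, since suffixes of ambiguous series are ambiguous. Any learner then fails with probability at least $1/2$ on one of its two targets.

Logarithms are base 2, and a prime on a variable denotes its next value. Put $\mathrm{tow}(0)=1$ and $\mathrm{tow}(j+1)=2^{\mathrm{tow}(j)}$. The number of applications of $\log$ needed to bring $n$ to at most 1 is $\log^*n$. The number of applications of $\log^*$ needed is $\log^{**}n$.

## 3 Results

### 3.1 Boolean DBN with three or more parents

**Theorem 3.1.** *For $k\ge3$ and $n\ge2k$,*
$$2^n-6\cdot2^{n-k}\;\le\;L_k(n)\;\le\;2^n-2^{n-k}+1 .$$

*Proof.* For the upper bound, take an ambiguous series and an index $i$ with $f_i(x(r))\neq g_i(x(r))$. Then $f_i\oplus g_i$ is a nonzero multilinear polynomial of degree at most $k$ over $\mathbb F_2$, so it equals 1 on at least $2^{n-k}$ states. The distinct slices $x(1),\dots,x(r-1)$ avoid these states.

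For the lower bound we make a network traverse a binary tree. Let $m=n-1$. The vertices are the integers $1\le v<2^m$, with bits $v_{m-1}\dots v_0$. The leaves are those with $v_{m-1}=1$. Depth-first traversal starts at $(1,\downarrow)$ and follows the rules
$$(v,\downarrow)\mapsto\begin{cases}(2v,\downarrow)&v\text{ internal}\\(v,\uparrow)&v\text{ a leaf,}\end{cases}\qquad (v,\uparrow)\mapsto\begin{cases}(v+1,\downarrow)&v\text{ even}\\(\lfloor v/2\rfloor,\uparrow)&v\text{ odd.}\end{cases}$$

Use variables $d,y_0,\dots,y_{m-1}$, with indices modulo $m$. Encode $(v,\downarrow)$ by $d=0$ and $y_i=v_i$. Encode $(v,\uparrow)$ by $d=1$ and $y_i=v_{i-1}$. Define the three-parent network $F$ by this table.

| | $y_i'$ for $i\ne0$ | $y_0'$ | $d'$ |
|---|---|---|---|
| $d=0$ | $y_{i-1}$ | $y_{m-1}$ | $y_{m-1}$ |
| $d=1$ | $y_{i+1}$ | $\neg y_1$ | $y_1$ |

From $(v,\downarrow)$ the table gives $y_i'=v_{i-1}$ and $d'=v_{m-1}$. This encodes $(2v,\downarrow)$ at an internal vertex and $(v,\uparrow)$ at a leaf. From $(v,\uparrow)$ it gives $y_i'=v_i$ for $i\ne0$, with $y_0'=\neg v_0$ and $d'=v_0$. This encodes $(v+1,\downarrow)$ for even $v$ and $(\lfloor v/2\rfloor,\uparrow)$ for odd $v$. So $F$ performs the traversal.

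Number the leaves from 0, left to right. A subtree with $2^i$ leaves accounts for $4\cdot2^i-2$ slices. Leaf $j$ is therefore reached in slice $m+4j-2w(j)$, where $w(j)$ is the number of ones in the binary expansion of $j$.

For $k\ge4$, let $E$ be the event $d=0$, $y_{m-1}=\dots=y_{m-k+1}=1$. It first occurs at leaf $j=2^{m-1}(1-2^{2-k})$, in slice
$$2^n-4\cdot2^{n-k}+m-2(k-2)\;\ge\;2^n-4\cdot2^{n-k}.$$
For $k=3$, let $E$ be the event $d=0$, $y_{m-1}=y_{m-3}=1$. It first occurs at leaf $j=2^{m-3}$, in slice $2^{n-2}+m-2\ge2^n-6\cdot2^{n-3}$.

In both cases $E$ involves $k$ variables, among them all three parents of $y_{m-2}$. Let $G$ be $F$ with the update of $y_{m-2}$ negated on $E$. Then $G$ is a $k$-parent DBN, and the series ending at the first occurrence of $E$ is ambiguous. □

### 3.2 Boolean DBN with two parents: upper bound

The traversal uses $n$ nonlinear functions that are balanced, meaning that each takes the value 1 on half its inputs. No nonlinear function of two variables is balanced. Just and Enciso (2008, Theorem 2) used this kind of bias to limit the number of nonlinear variables in networks with long orbits and bounded out-degree. Our first step is in the same spirit, but we allow any out-degree.

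**Theorem 3.2.** $L_2(n)\le2^{n-\Omega(\log^{**}n)}$.

*Proof.* Take an ambiguous series of length $r=L_2(n)$, generated by $F$ and $G$. Let $\Delta$ be the least positive integer with $r-1\ge2^{n-\Delta}$. It suffices to show that $\log^{**}n=O(\Delta)$.

Choose $i$ with $f_i(x(r))\ne g_i(x(r))$, and let $E=\{x:f_i(x)\ne g_i(x)\}$. This event depends on at most four variables and first occurs at time $r$.

*A few triggers control all nonlinear variables.* Form a graph by joining the two parents of each variable whose function in $F$ is not affine. Take a maximal matching, with $\mu$ edges, and one corresponding variable for each edge. The function of each of these $\mu$ variables has a *majority value*, taken on three of its four inputs.

Let $B$ be the set of states in which at least $5\mu/8$ of these variables have their majority values. For uniform $x$, Hoeffding's inequality bounds both $\Pr[x\in B]$ and $\Pr[F(x)\notin B]$ by $e^{-\mu/32}$. The second bound uses the disjointness of the parent pairs. Each $t<r$ has $x(t+1)\in B$ or $F(x(t))\notin B$, and the slices are distinct. Hence
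$$2^{n-\Delta}\le2^{n+1}e^{-\mu/32},$$
which gives $\mu\le45\Delta$.

A *trigger* is a condition $x_a=c$ in which $a$ is an endpoint of a matching edge. There are at most $\nu=180\Delta$ triggers. Every nonlinear variable has a parent that is such an endpoint, and one value of that parent forces its next value. Assign the variable to one such trigger. When the trigger is false, the variable's function is affine.

The *load* of a trigger is the number of variables assigned to it. A trigger of load $w$ holds at no more than $2^{n-w}$ times $t<r$, because the following slices are distinct and have $w$ coordinates fixed.

*There is a gap among the loads.* Let $s_0\ge2\nu$ be a sufficiently large constant multiple of $\Delta$, and put $s_{j+1}=\mathrm{tow}(\mathrm{tow}(s_j))$. One of the intervals $(s_j,s_{j+1}]$, $0\le j\le\nu$, contains no load. Call it $(s,S]$. A trigger is *light* if its load is at most $s$, and *heavy* otherwise.

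Let $U$ consist of the variables of $E$, the endpoints of the matching, and the parents of variables assigned to light triggers. Then $|U|\le4+\nu+\nu s\le s^2$. Let $E^+$ be the event that $E$ or some heavy trigger holds. It depends only on $x_U$, and the series visits it at most $1+\nu2^{n-S}$ times.

Obtain $H$ from $F$ by replacing the function of each variable assigned to a heavy trigger with the affine function it equals when that trigger is false. Then $H=F$ outside $E^+$. Moreover $H(x)=Ax+\varphi(x_U)$ for some matrix $A$ over $\mathbb F_2$ and some function $\varphi$.

*Counting the slices.* Every slice of the series reaches $E^+$ under $H$, at the same moment as under $F$. Apply Lemma 3.3 below with $u=s^2\ge\Delta+1$. At most $2^{n-\Delta-1}$ slices take more than $T=\mathrm{tow}(Cs^2)$ steps to reach $E^+$. Each remaining slice lies at most $T$ steps before a visit. Thus
$$2^{n-\Delta-1}\le(T+1)(1+\nu2^{n-S}).$$
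If $n\ge S$, this gives $2^S\le2^{\Delta+1}(T+1)(\nu+1)$. That is false, since $S=\mathrm{tow}(\mathrm{tow}(s))$ and $s\ge s_0$. So $n<s_{\nu+1}$, and $\log^{**}n\le2(\nu+1)+\log^{**}s_0=O(\Delta)$. □

The subspaces in the next proof are the observability filtration of linear systems theory (Kailath, 1980).

**Lemma 3.3.** *There is an absolute constant $C$ with the following property. Let $u\ge1$, let $H(x)=Ax+\varphi(x_U)$ on $\mathbb F_2^n$ with $|U|\le u$, and let $E$ depend only on $x_U$. Then at most $2^{n-u}$ states reach $E$ under $H$ but take more than $\mathrm{tow}(Cu)$ steps to do so.*

*Proof.* Let $K_j=\{z:(A^iz)_U=0\text{ for }0\le i\le j\}$, with $K_{-1}=\mathbb F_2^n$. The *$j$-trace* of $x$ is the sequence $(H^ix)_U$, $0\le i\le j$. If $x$ and $y$ have the same $(j-1)$-trace, then $H^jx-H^jy=A^j(x-y)$. By induction, they have the same $j$-trace if and only if $x-y\in K_j$.

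Put $d_j=\dim(K_{j-1}/K_j)$. The matrix $A$ induces an injection $K_j/K_{j+1}\to K_{j-1}/K_j$, so $u\ge d_0\ge d_1\ge\dots\ge0$. Define
$$N(a)=2^{u(a+1)},\qquad T(a)=uN(a)2^{uN(a)},\qquad a_0=0,\quad a_{i+1}=a_i+T(a_i).$$
Each step of this recurrence adds a bounded number of exponentiations, so $a_{u+1}\le\mathrm{tow}(Cu)$.

The sequence $d_j$ drops at most $u$ times. It therefore has a constant value $d$ on one of the blocks $(a_i,a_{i+1}]$, $0\le i\le u$. Write $a=a_i$, $N=N(a)$ and $T=T(a)$.

Call the cosets of $K_a$ *classes*. There are $N'\le N$ of them, and $E$ is a union of classes. The sequence of classes of $x,Hx,\dots,H^jx$ carries exactly the information in the $(a+j)$-trace of $x$. For $j\le T$ there are thus exactly $N'2^{dj}$ such sequences, and they are equally likely for uniform $x$.

For each $x$, draw an arc from the class of $x$ to the class of $Hx$, ignoring multiplicities. Each class contains $2^d$ cosets of $K_{a+1}$, so it has exactly $2^d$ successors. The graph therefore has $N'2^{dT}$ walks of length $T$. Comparing the counts, we see that the classes visited from a uniform $x$ form a simple random walk for $T$ steps.

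Call a class *live* if the graph has a path from it to $E$. From a live class, the random walk meets $E$ within $N$ steps with probability at least $2^{-uN}$. If $x$ first reaches $E$ after more than $T$ steps, its walk stays live and avoids $E$ for $T$ steps. This has probability at most $(1-2^{-uN})^{T/N}\le e^{-u}\le 2^{-u}$. □

### 3.3 Boolean DBN with two parents: lower bound

The preceding proof permits many nonlinear variables if they share a trigger that seldom holds. We use this freedom to attain the bound. Many long shift registers will share one small processor, which runs only when another register is almost empty and can hold its program.

Computing in memory that is already in use is the theme of catalytic computation (Buhrman et al., 2014). Chakraborty et al. (2018) use that theme and primitive polynomials to build counters in a different cost model. A small machine acting on circulating tapes also appears in Just and Enciso (2008).

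**Definition 3.4.** A *clock of period $P$* is a two-parent DBN with a variable $p$ and a trajectory, indexed by $t\ge0$, on which $p(t)=1$ exactly when $P$ divides $t$. A prime $\ell$ is *fresh* for $P$ if $\gcd(2^\ell-1,P)=1$, and *spent* otherwise.

**Definition 3.5.** A *register machine* has a memory $M\in\{0,1\}^s$, registers $Y_j\in\mathbb F_{2^{\ell_j}}$ for $1\le j\le g$, and a rule
$$\Phi:\{0,1\}^s\times\{0,1\}^g\to\{0,1\}^s\times\{0,1\}^g\times\{0,1\}.$$
Register $j$ has three *parameters*: a primitive element $\theta_j$, a nonzero element $\beta_j$, and a nonzero $\mathbb F_2$-linear functional $\lambda_j$. In one round the machine reads the bits $o_j=\lambda_j(Y_j)$, sets $(M,u,e)\leftarrow\Phi(M,o)$, sets $Y_j\leftarrow\theta_jY_j+u_j\beta_j$, and emits $e$.

We use the identity $\gcd(2^a-1,2^b-1)=2^{\gcd(a,b)}-1$ and two facts about a primitive element $\theta\in\mathbb F_{2^\ell}$.

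- **(A)** If $\beta\ne0$, the orbit of 0 under $y\mapsto\theta y+\beta$ has period $2^\ell-1$. This holds because its $i$th point is $\beta(\theta^i-1)/(\theta-1)$.
- **(B)** If $\lambda\ne0$ and $\lambda(\theta^iy)=0$ for $\ell$ consecutive values of $i$, then $y=0$. This holds because $\ell$ consecutive powers of $\theta$ form a basis.

**Theorem 3.6.** $L_2(n)\ge2^{n-O(\log^{**}n)}$.

*Proof.* We combine Lemma 3.7, which makes a register machine count efficiently, with Lemma 3.8, which runs such a machine on a two-parent network. Let $\tau$ be the power of two from Lemma 3.8. Let $\Pi(n)$ be the largest period of a clock on at most $n$ variables, among periods that are divisible by $\tau$ and have at most $\log n$ spent primes.

Two new variables with rules $a'=a\oplus p$ and $\tilde p'=a\wedge p$ double the period of a clock. Starting from the constant $p=1$, we get $\Pi(n)\ge2^{n/2-1}$ for large $n$. We claim that for all large $n$,
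$$n-\log\Pi(n)\;\le\;n'-\log\Pi(n')+O(1),\qquad\text{where } b=\log^*n,\quad n'=2^{b^3}.\tag{1}$$

Put $g=b+3$, and let $s$ be whichever of $(g+1)b$ and $(g+1)b+1$ is odd. Take a clock of period $P=\Pi(n')$. It has at most $b^3$ spent primes. Choose a fresh prime $m\in[2^{n'/4},2^{n'/4+1}]$. Since $s+g=O(b^2)$ and $P\ge2^{n'/2-1}$, this $m$ meets the size conditions of Lemma 3.8.

For $1\le j\le b+1$, let $\xi_j$ be the result of applying $\log$ to $n$ exactly $b+1-j$ times. Then $\xi_1\le1$, $\xi_{j+1}=2^{\xi_j}$ and $\xi_{b+1}=n$. Put $\bar\xi_j=\max(\xi_j,2^{b-1})$.

For $j\le b$, choose distinct fresh primes $\ell_j\in[\bar\xi_j,2\bar\xi_j]$ different from $m$. This is possible because each interval contains $\Omega(2^b/b)$ primes. The numbers $R_j$ of Lemma 3.7 satisfy $\ell_1\le 2^b=R_0$ and
$$R_j\ge2^{b+\ell_j}\ge2^b\xi_{j+1}\ge2\bar\xi_{j+1}\qquad(1\le j\le b).$$
Hence $\ell_j\le R_{j-1}$ for $j\le b$, and $R_b\ge n$.

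The primes chosen so far are below $\sqrt n$. Together with $n'$, $s$ and the constant overhead of Lemma 3.8, they account for $o(n)$ variables. Let $N$ be the largest odd integer not exceeding the number of variables left.

By the theorem of Vinogradov (1937), a large odd $N$ has $\Omega(N^2/\log^3N)$ representations as a sum of three primes. Only $O(n^{3/2})$ of them involve a repeated prime, a spent prime, or a prime at most $\sqrt n$. Take any other representation $N=\ell_{b+1}+\ell_{b+2}+\ell_{b+3}$. These three primes are at most $n\le R_b$.

Both lemmas now apply, with any spare memory bit ignored. After an initial segment is discarded, they give a clock on at most $n$ variables with period
$$P(2^m-1)R_g\;\ge\;P\,2^{m-1}\,2^{(g+1)b+\sum_j\ell_j}(1-2^{-b})^{2g}\;\ge\;P\,2^{n-n'-O(1)}.$$
The only newly spent primes are $m$, the $\ell_j$, and prime divisors of $b$. So $O(b^3)\le\log n$ primes are spent in all. This proves (1).

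For large $n$ we have $n'<n$ and $\log^*n'\le\log^*\log^*n+2$. Two applications of $n\mapsto n'$ thus give a number $n''$ with $\log^*n''\le\log^*\log^*n$, and so $\log^{**}n''\le\log^{**}n-1$. Iterating (1) down to a fixed constant gives $\Pi(n)\ge2^{n-O(\log^{**}n)}$.

Finally, take a clock of period $P=\Pi(n-1)$ and pad it to $n-1$ variables. Add a variable $y$, with $y'=0$ in $F$ and $y'=p$ in $G$. The slices at times $1,\dots,P$, with $y=0$, form an ambiguous series. □

**Lemma 3.7.** *Let $b\ge2$ and $K=2^b-1$, and let $\ell_1,\dots,\ell_g>b$ be distinct primes. Put $R_0=2^b$ and $R_j=KR_{j-1}(2^{\ell_j}-1)$, and suppose that $\ell_j\le R_{j-1}$ for all $j$. There is a rule on $(g+1)b$ memory bits such that, for any register parameters and a suitable initial configuration, the machine emits 1 exactly in the rounds divisible by $R_g$.*

*Proof.* Number the rounds from 1, and divide the memory into levels $0,\dots,g$ of $b$ bits each. Level 0 counts modulo $2^b$ and *ticks* in the rounds divisible by $R_0$.

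Level $j\ge1$ has the $2^b$ states $*,0,1,\dots,K-1$. It starts in state 1, with $Y_j=\beta_j$. In each round it first changes from $*$ to 0 if $o_j=1$. Then, if level $j-1$ ticks in this round, it acts as follows:

- From a state $1\le i<K-1$ it moves to $i+1$.
- From $K-1$ it moves to $*$.
- From $*$ or 0 it moves to 1 and sets $u_j=1$. It ticks if the state was $*$.

In all other cases $u_j=0$. The machine emits 1 when level $g$ ticks.

Suppose that level $j-1$ ticks exactly at the multiples of $R_{j-1}$. Divide the rounds into epochs of length $KR_{j-1}$. Then $u_j=1$ exactly in the last round of each epoch, so an epoch changes $Y_j$ from $y$ to $\theta_j^{KR_{j-1}}y+\beta_j$. The exponent is coprime to $2^{\ell_j}-1$. By (A), epoch $i$ starts with $y=0$ exactly when $2^{\ell_j}-1$ divides $i$.

Level $j$ ticks at the end of an epoch exactly when the last $R_{j-1}\ge\ell_j$ readings $o_j$ were all zero. By (B), this is equivalent to $y=0$. So level $j$ ticks exactly at the multiples of $R_j$. □

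**Lemma 3.8.** *There are absolute constants $C$ and $\tau$, with $\tau$ a power of two, for which the following holds. Take a clock on $n'$ variables whose period $P$ is divisible by $\tau$. Let $s$ be odd, and let $m,\ell_1,\dots,\ell_g\ge C$ be distinct fresh primes with*
$$2^{2^{C(s+g)}}\le m\le P/\tau .$$
*For every rule $\Phi$ there are register parameters and a two-parent DBN, on at most $n'+m+s+\sum_j\ell_j+C$ variables, that runs the register machine from any prescribed configuration. Each round takes $Q=P(2^m-1)$ steps. One variable shows the emitted bit at a fixed step of each round and is 0 at all other steps.*

*Proof.* We build the network in six steps.

*Step 1: finite automata.* We will use two fixed automata, a detector and a processor. Choose a power of two $\tau\ge4$ such that both transition functions have layered circuits of fan-in two and depth $\tau-1$. Make each gate a variable. Append a layer that takes the AND of each result with a signal that is 1 exactly at times $-1\bmod\tau$. A ring of $\tau$ variables supplies this signal. Feed the state bits back to the first layer.

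Each automaton now reads its inputs at multiples of $\tau$ and shows its outputs $\tau$ steps later. Its outputs are 0 at all other times. This costs $O(1)$ variables.

*Step 2: registers.* Let $\alpha$ be a root of a primitive polynomial $X^\ell+\sum_{i<\ell}c_iX^i$ over $\mathbb F_2$. Cells $z_0,\dots,z_{\ell-1}$ with rules
$$z_0'=z_{\ell-1},\qquad z_i'=z_{i-1}\oplus c_iz_{\ell-1}\quad(i\ge1)$$
multiply the element $\sum_i z_i\alpha^i$ by $\alpha$ at each step. A *track* is a run of consecutive cells with $c_i=0$. Each track cell copies its predecessor and so has one parent to spare.

For every large prime $\ell$, some primitive polynomial has a track of length $B=\lfloor\frac12\log\ell\rfloor$. Indeed, $2^\ell-1$ has fewer than $\ell$ prime factors, each congruent to 1 modulo $2\ell$. The number of primitive polynomials, $\phi(2^\ell-1)/\ell$, is therefore at least $2^{\ell-2}/\ell$. The number of strings $c_1\dots c_{\ell-1}$ without $B$ consecutive zeros is at most $2^{\ell-1}(1-2^{-B})^{\lfloor(\ell-1)/B\rfloor}$, which is smaller for large $\ell$.

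Use such registers for $Y_1,\dots,Y_g$, with roots $\alpha_j$, and for one more register $Z$ of length $m$, with root $\alpha$. From now on $z_i$ denotes a cell of $Z$.

*Step 3: detecting that $Z$ is empty.* Add $p$, modulo 2, to the rule of one track cell of $Z$, called the *injection cell*. Start from $Z(0)=0$. Then $Z((i+1)P)=\alpha^PZ(iP)+\beta$ for a fixed $\beta\ne0$. By (A), $Z(iP)=0$ exactly when $2^m-1$ divides $i$.

The detector reads $p$ and $z_0$. At time $iP$ it raises a signal $q$ if all $P/\tau\ge m$ values of $z_0$ that it read during $((i-1)P,iP]$ were zero. Initialize it to do this at time 0 as well. Since $\alpha^\tau$ is primitive, (B) shows that $q(t)=1$ exactly when $t\equiv\tau\pmod Q$.

These moments begin the rounds. From now on we measure time from the beginning of a round. At time 0, the register $Z$ contains a single 1, located $\tau-1$ cells beyond the injection cell.

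*Step 4: the processor and its program.* Store $M$ in a rotating ring of $s$ cells. The processor reads one ring cell, and one of its outputs is added modulo 2 into that cell. It has two one-bit accumulators $a$ and $f$, and three further outputs $w$, $e$ and $h$.

The processor is idle until it sees $q=1$. It then reads program bits at times $\tau,2\tau,\dots$ from a track cell $z_\rho$. Each instruction has eight bits, one of which is an operand. The instructions are:

- do nothing, set $a\leftarrow1$, set $f\leftarrow0$, or set $f\leftarrow f\vee a$;
- replace $a$ by its AND with the operand, the current memory bit, or the negation of either;
- flip the passing memory bit if $f=1$;
- output $f$ on $w$, or output $f$ on $e$;
- output 1 on $h$ and become idle.

An instruction lasts $8\tau$ steps, a number coprime to $s$. Inserting fewer than $s$ empty instructions therefore lets the next instruction read, or flip, any chosen memory bit. Suppose for now that any operand can be set to any chosen $o_j$. Using disjunctive normal form, $2^{O(s+g)}$ instructions then put any Boolean function of $(M,o)$ into $f$.

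The program first outputs $u_1,\dots,u_g$ on $w$ and the emitted bit on $e$. It then updates $M$, as follows. Any self-map of $\{0,1\}^s$ is a composition of at most $2^{s+1}$ elementary maps, each of which either sends one string to another or exchanges two strings, and fixes the rest. To see this, collapse each fibre to a representative and then permute. An elementary map, applied for just one value of $o$, has the form $M\leftarrow M\oplus f(M,o)D$ for a fixed string $D$. The processor can perform such an operation, and hence any update of $M$ as a function of $(M,o)$. We choose the update to implement $\Phi$ and to cancel the fixed rotation of the ring over $Q$ steps.

The program has no branches. It ends with $h=1$ at a fixed time $\Lambda=2^{O(s+g)}$.

*Step 5: loading the program.* In the direction of flow, divide part of the track of $Z$ into $\Lambda$ loading cells, the cell $z_\rho$, $\Lambda$ erasing cells, a writing cell, $\Lambda$ more erasing cells, the injection cell, and $2\Lambda$ unmodified cells. The lower bound on $m$ leaves room for this. The injected 1 remains in the last segment through time $\Lambda+1$, and $p$ does not fire again in that interval.

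The $i$th program bit must be in cell $c=\rho-i\tau+1$ at time 1. A constant 0 is there already. For a constant 1, use the rule $z_c'=z_{c-1}\oplus q$.

For an operand $o_j$, let $y_1,\dots,y_6$ be six fixed consecutive track cells of $Y_j$, and use the rules
$$z_{c-1}'=z_{c-2}\oplus y_1,\qquad z_c'=z_{c-1}\wedge\neg q,\qquad z_{c+1}'=z_c\oplus y_3 .$$
Regard $\hat z_{c-1}=z_{c-1}\oplus y_2$ and $\hat z_c=z_c\oplus y_3$ as the contents of cells $c-1$ and $c$. Since $y_2'=y_1$ and $y_3'=y_2$,
$$\hat z_{c-1}'=z_{c-2},\qquad \hat z_c'=\begin{cases}\hat z_{c-1}&q=0\\y_2&q=1,\end{cases}\qquad z_{c+1}'=\hat z_c .$$
In these coordinates the cells form an ordinary track, except that $q$ loads the bit $y_2$. We take $\lambda_j$ to be the coordinate $y_2$. Different program bits use disjoint cells of $Z$, because $\tau\ge4$.

*Step 6: erasing the program and delivering its results.* Give each erasing cell the rule $z_c'=z_{c-1}\wedge\neg h$. Give the writing cell the rule $z_c'=z_{c-1}\oplus w$.

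At time $\Lambda$, every program bit and every written bit is about to enter an erasing cell. All of them have vanished by time $\Lambda+1$, without leaving the track. So $Z$, in the coordinates of Step 5, returns to the trajectory of Step 3, and $z_0$ never departs from that trajectory. For the rest of the round $q=w=h=0$, and the modifications of Steps 5 and 6 have no effect.

At time $\Lambda$ the bit $u_j$ occupies a fixed cell $z_c$, and $z_{c+1}$ is an erasing cell. In $Y_j$ use the rules
$$y_5'=y_4\oplus z_c,\qquad y_6'=y_5\oplus z_{c+1},$$
and regard $\hat y_5=y_5\oplus z_{c+1}$ as the content of the fifth cell. Then
$$\hat y_5'=y_4\oplus(z_c\wedge h),\qquad y_6'=\hat y_5 .$$
Thus $Y_j$ is multiplied by $\alpha_j$ at every step, and it receives $u_j$ in a fixed cell at time $\Lambda+1$. Over a round it becomes $\alpha_j^QY_j+u_j\beta_j$ for a fixed $\beta_j\ne0$. The element $\theta_j=\alpha_j^Q$ is primitive, because $\ell_j$ is fresh for $P$ and differs from $m$.

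Each change of coordinates adds an unchanged coordinate to another coordinate. The changes are therefore jointly invertible, and any initial configuration can be prescribed. Every rule has at most two parents. Steps 5 and 6 add no variables, so the variable count is as stated. □

### 3.4 Stochastic Boolean DBN from a single series

A stochastic series need not cycle, so a new event can occur arbitrarily late. We control such events with a result of Norris, Peres and Zhai (2014, Proposition 1.1). In a Markov chain with $N$ states and any starting state, the probability that a given state is first visited at step $t>N$ is at most $N/t$. Summing this over all states would give a length of order $4^n$. The bound on the number of parents lets us sum over polynomially many events instead.

**Theorem 3.9.** *Fix $k$ and let $n\ge2k$. There is an algorithm, running in time polynomial in $n$ and $r$, with the following guarantee. Suppose it receives one series of any length $r\ge2^n\,\mathrm{poly}(n,1/\gamma,1/\delta)$, from any stochastic $k$-parent DBN and any starting point. With probability at least $1-\delta$, it outputs a distribution within total variation distance $\gamma$ of the conditional distribution of slice $r+1$. If $\gamma,\delta<1/2$, no algorithm has this guarantee at any length $r\le L_k(n)$.*

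*Proof.* The last statement follows from an ambiguous series, since no distribution is within $\gamma<1/2$ of two different point masses.

For the algorithm, a *pattern* is an assignment to $2k$ of the variables. There are at most $W=(2n)^{2k}$ patterns. Put $\eta=\gamma/(3n)$ and $M=\lceil\eta^{-2}\ln(4nW/\delta)\rceil$. For each pattern and each variable $i$, estimate the probability of $x_i'=1$ by averaging over the transitions from the first $M$ occurrences of the pattern.

If the pattern fixes all parents of $i$, its successive outcomes can be read from a sequence of independent coins with the correct bias. By Hoeffding's inequality and a union bound, with probability at least $1-\delta/2$ every such estimate that is available has error at most $\eta$.

Now fix a pattern and an integer $j\le M$. Augment the chain with a count of the pattern's occurrences, and merge all states with count $j$ into one absorbing state. The new chain has at most $M2^n+1$ states. The $j$th occurrence therefore falls on slice $r$ with probability at most $(M2^n+1)/(r-1)$. If
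$$r-1\ge2WM(M2^n+1)/\delta,$$
then with probability at least $1-\delta/2$ every pattern matched by $x(r)$ has already occurred $M$ times.

Assume both events hold. For each $i$, every set $J$ of $2k$ variables supplies an estimate, through the pattern $x(r)_J$. Find a set $I$ of $k$ variables such that the estimates for all $J\supseteq I$ lie in an interval of length $2\eta$, and use any one of those estimates. Such a set exists, since any $I$ containing the parents of $i$ qualifies.

Some $J$ contains both the chosen $I$ and the parents of $i$. The chosen estimate therefore has error at most $3\eta$. The product of the $n$ estimated distributions is within $3n\eta=\gamma$ of the true one. □

## 4 Lessons and Limitations

The separation found by Page and Ong is nearly as large as the state space permits. Polynomially many two-slice experiments suffice, whereas a single series may have to visit all but a $\Theta(2^{-k})$ fraction of the states. Restricting to two parents saves a factor $2^{\Theta(\log^{**}n)}$. This factor is unbounded, but it offers no practical relief, since $\log^{**}n\le4$ for all $n\le2^{65536}$.

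These conclusions concern a guarantee for every target at every sufficiently large length. For a fixed deterministic target and starting point, few lengths are bad. The classical halving algorithm (see Littlestone, 1988) errs at most $k\log n+2^k$ times per variable along the whole series. If the length is drawn uniformly from $\{1,\dots,R\}$, its error probability is thus at most $n(k\log n+2^k)/R$. Our theorems determine how late the last unavoidable error can come.

The hard networks are engineered, and they contain variables with many children. We have not determined the optimal length when out-degree is also bounded, or when all functions are monotone. The constant between 1 and 6 in Theorem 3.1, the constants multiplying $\log^{**}n$, and the polynomial factor in Theorem 3.9 also remain open.
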